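# Digit Support Basis: Fast Fourier Sums Beyond Quadratic Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast Fourier transform evaluates a signal of bandwidth $N$ in time nearly linear in $N$. If the signal has only $n$ arbitrary frequencies and is wanted at only $n$ arbitrary points, this is no faster than direct summation once $N\ge n^2$. Strauss (2006) asked whether this *non-equispaced Fourier transform* can be computed in sub-quadratic time. Bringmann et al. (2021) gave a conditional negative answer for unrestricted $N$, which leaves open every polynomial bandwidth $N\ge n^2$.

In this paper, we settle the polynomial range. For all constants $C$ and $a$, we compute the transform with bandwidth $n^C$ and error $n^{-a}$ deterministically in $O(n^{2-\delta})$ time, where $\delta=\delta(C,a)>0$. This holds in every dimension and over every finite abelian group. Under the Orthogonal Vectors Hypothesis, no single $\delta$ works for all $C$. The algorithm adapts the support-basis decomposition that Aliakbarpour, Braverman, Yin, and Zhang introduced for softmax attention. As a consequence, a Kloosterman sum modulo a prime $p$ can be evaluated to inverse-polynomial error in $O(p^{1-\delta})$ time, which to our knowledge is the first classical power saving over adding its terms.

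## 1 Introduction

Fourier sums are a basic operation in signal processing, numerical analysis, and number theory. The fast Fourier transform (FFT) and its non-uniform variants [DR93, LG05] compute them on a grid whose size is the bandwidth of the signal.

However, many Fourier sums are far shorter than this grid. Examples are applying a partial Fourier matrix to a sparse vector, and evaluating a sparse polynomial of high degree at scattered points of the unit circle. The matrix is then an unstructured $n\times n$ piece of a much larger Fourier matrix, and known methods visit essentially all of its entries.

Softmax attention has a similar bottleneck. Aliakbarpour, Braverman, Yin, and Zhang [ABYZ25] divide its score matrix into two parts with disjoint supports, called a *support basis*. They compute one part exactly and approximate the other by a polynomial. A sub-Gaussian assumption keeps the exact part sparse. We show that Fourier matrices have such a decomposition, and that here sub-Gaussianity can be enforced for every input.

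**Organization.** Section 1.1 defines the problem and reviews what is known. Section 1.2 states our results.

### 1.1 Problem Setup and Prior Approaches

We write $\mathbf e(z):=\exp(2\pi\mathrm i z)$ and apply it to matrices entrywise.

**Definition 1.1** (The Fourier matrix). Let $N_1,\dots,N_k\ge2$ be integers. Given *nodes* $x_1,\dots,x_n\in\mathbb R^k$ and *frequencies* $y_1,\dots,y_n\in\prod_{l}\{0,\dots,N_l-1\}$, the Fourier matrix $F\in\mathbb C^{n\times n}$ is
$$F_{i,j}:=\mathbf e(\langle x_i,y_j\rangle).$$
Its *bandwidth* is $N:=N_1\cdots N_k$.

This includes every $n\times n$ submatrix of the character table of an abelian group of order $N$.

**Definition 1.2** (The non-equispaced Fourier transform). Given the nodes, the frequencies, $v\in\mathbb C^n$, and $\epsilon>0$, output $w\in\mathbb C^n$ with
$$\|w-Fv\|_\infty\le\epsilon\|v\|_\infty.$$

Strauss [Str06] asked whether an arbitrary $n\times n$ submatrix of the discrete Fourier matrix can be applied in less than quadratic time. Two bounds are known.

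- **Upper bound of [DR93, LG05].** In fixed dimension, $(N+n)\operatorname{polylog}(N/\epsilon)$ time suffices. This is truly sub-quadratic only if $N\le n^{2-\Omega(1)}$.
- **Lower bound of [BKM+21].** Under the Orthogonal Vectors Hypothesis (OVH, Definition A.6), there is no algorithm with running time $n^{2-\delta}\operatorname{polylog}(N/\epsilon)$ for a fixed $\delta>0$.

Neither bound decides the case $N=n^2$, or $N=n^{100}$. This leaves the following question.

> *Does every polynomial bandwidth admit a truly sub-quadratic algorithm?*

### 1.2 Our Results

**Contribution 1: A Sub-Quadratic Transform for Every Polynomial Bandwidth.** The answer is yes, for all nodes and frequencies.

**Theorem 1.3** (Informal version of Theorems C.2 and C.3). For all constants $C,a\ge1$, there is $\delta>0$ such that the transform with $N\le n^C$ and $\epsilon=n^{-a}$ can be computed deterministically in $O(n^{2-\delta})$ time. Moreover, up to entrywise error $n^{-a}$, the matrix $F$ is the sum of a matrix of rank $O(n^{1/5})$ and a matrix with $O(n^{2-\delta})$ non-zero entries.

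For fixed $a$, our $\delta$ is $1/(C\operatorname{polylog}C)$. Its constant factor is very small, and we make no claim about practical performance.

> *Must the saving vanish as $C$ grows?*

**Contribution 2: Polynomial Bandwidth Is the Threshold.** Under OVH, it must. We sharpen the lower bound of [BKM+21] by keeping the bandwidth of the hard instances polynomial.

**Theorem 1.4** (Informal version of Theorem C.4). Under OVH, for every $\delta>0$ there is $C$ such that the transform with $k=1$, $N\le n^C$, and $\epsilon=n^{-3}$ cannot be computed in $O(n^{2-\delta})$ time.

**Contribution 3: Kloosterman Sums in Sub-Linear Time.** A sum over a cyclic group can be folded into a square array. For many classical exponential sums, that array is a Fourier matrix of polynomial bandwidth.

**Theorem 1.5** (Informal version of Corollary D.2). For every constant $a\ge1$, there is $\delta>0$ such that, for every prime $p$ and all $b,c\in\mathbb F_p$, the Kloosterman sum
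$$\mathrm{Kl}(b,c;p):=\sum_{z\in\mathbb F_p^\times}\mathbf e\big((bz+cz^{-1})/p\big)$$
can be computed deterministically to within $p^{-a}$ in $O(p^{1-\delta})$ time.

The same holds over every finite field, for every Laurent polynomial with a bounded number of terms, whatever its degree. We also count the points of a modular hyperbola in a box *exactly* in $p^{1-\Omega(1)}$ time (Corollary D.3).

**Notation.** We let $[n]:=\{1,\dots,n\}$, and logarithms have base 2. For a matrix $A$, we write $A_i$ for its $i$-th row and $\|A\|_\infty$ for its largest entry in modulus. The symbol $\circ$ denotes entrywise products and powers, and $\{z\}$ is the fractional part of $z$. Numerical inputs are rationals with $\operatorname{polylog}n$ bits. The parameters $C,a,\gamma$ are fixed, $n$ is sufficiently large, and $\widetilde O$ hides $\operatorname{polylog}n$ factors. Implied constants may depend on $C,a,\gamma$, except in estimates of $\delta$, where they are absolute.

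**Roadmap.** Section 2 discusses related work, and Section 3 explains the ideas. The appendix contains all proofs.

## 2 Related Work

**Support Bases and the Polynomial Method.** The entrywise exponential of $QK^\top$ is close to a low-rank matrix when $Q$ and $K$ have $O(\log n)$ columns and small entries [AA22, AS23]. Lemma A.4 is a version of this fact. Our overall design comes from [ABYZ25]: set thresholds, use sub-Gaussian tails to make the exceptional part sparse, and compute that part exactly. Other algorithms treat large attention scores in fixed dimension [GHS+25, HC26], or separate the heavy and light entries of a Gaussian kernel [IKSW25]. They concern the real exponential, whereas every entry of a Fourier matrix has modulus one.

**Rigidity and Probabilistic Polynomials.** The closest work to Theorem 1.3 is by Alman and Williams [AW15, AW17]. They interpolate $(-1)^{\langle x,y\rangle}$ on the likely values of the inner product, and use random shifts to reach worst-case inputs. Their method handles the group $\mathbb Z_2^d$, and we use both ideas. It needs the phase to be determined by an integer with few likely values, while a phase in $\mathbb Z_N$ takes $N$ values.

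Dvir and Liu [DL20] prove that the full $N\times N$ Fourier matrix is not rigid. Their decomposition is exact and much sparser than ours. Its rank is $N^{1-o(1)}$, so it gives no information about submatrices of side $n\le\sqrt N$.

We locate the sparse part by powering, grouping, and matrix multiplication, following Valiant [Val15] and Alman, Chan, and Williams [ACW16].

**Other Fourier Algorithms.** Butterfly algorithms are fast for nodes and frequencies on curves or surfaces [Yin09]. Ruiz-Antolín and Townsend [RT18] correct a perturbed Fourier matrix by an entrywise low-rank factor, a device we use in Lemma C.1. Separating the leading binary digits of the phases also underlies the approximate quantum Fourier transform [Cop94], which discards the remaining digits.

**Exponential Sums.** Sums with a quadratic phase can be computed in polylogarithmic time [Hia11]. The $p$-adic methods are efficient when the characteristic and the degree are small [LW08]. Quantum algorithms approximate Gauss sums in polynomial time [vDS02] and Kloosterman sums in $\widetilde O(\sqrt p)$ time [Bru18]. We know of no earlier classical algorithm for $\mathrm{Kl}(b,c;p)$ with running time $p^{1-\Omega(1)}$, even with additive error $\sqrt p/100$.

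## 3 Technique Overview

Section 3.1 explains why the attention algorithms do not apply directly. Section 3.2 treats one dimension, and Section 3.3 derives the other results.

### 3.1 Limitations of Thresholding the Entries

Let $k=1$ and $N=2^d$. Write the bits of $y_j$ as a row $K_j$ of signs, and let $Q_{i,t}$ be $2^{t-1}x_i$ reduced modulo 1. Up to row scaling, $F=\mathbf e(QK^\top)$. This is an attention matrix with imaginary scores and hidden dimension $d=O(\log n)$.

The polynomial method needs $\|Q\|_\infty$ to be a tiny constant. For a typical node, however, almost every entry of $Q_i$ exceeds that constant. Computing all rows with a large entry exactly, as in [ABYZ25], would compute the whole matrix.

### 3.2 Digit Support Basis

**Divide: Threshold the Digit Scores.** We cut every entry of $Q$ at a constant number $m$ of geometric scales:
$$Q=\sum_{\ell=1}^m2^{-\ell-1}Q^{(\ell)}+Q^{(s)}.$$
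Each $Q^{(\ell)}$ is a sign matrix, and $Q^{(s)}$ is small. We call the entries of the integer matrices $Q^{(\ell)}K^\top$ *digit scores*.

Let $T$ be a small multiple of $\log n$, and let $\Omega$ contain all positions where some digit score exceeds $T$ in absolute value. The restrictions of $QK^\top$ to $\Omega$ and to its complement form our support basis.

**Conquer: Interpolate the Dense Part and Compute the Sparse Part.** Outside $\Omega$, each digit score takes at most $2T+1$ values, so a polynomial of degree $2T$ reproduces its contribution exactly. The contribution of $Q^{(s)}$ takes many values, but a low-degree polynomial approximates it. The product of these polynomials has few monomials in the entries of $K_j$, which gives a low-rank matrix $U_1U_2^\top$. On $\Omega$, we replace its entries by the true ones.

**Sub-Gaussianity Without an Assumption.** Adding the same integer to all frequencies only rescales the rows of $F$. A random shift modulo $2^d$ makes each $K_j$ uniform, so every digit score becomes a sum of $d$ independent signs. It then exceeds $T$ with probability $n^{-\Omega(1)}$. A high moment of the scores is itself a low-degree polynomial. This lets us choose the shift and list $\Omega$ deterministically.

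**Algorithm 1** (The transform in one dimension).

1. Split $Q$ into $Q^{(1)},\dots,Q^{(m)},Q^{(s)}$ (Definition B.1).
2. Choose the shift and form $K$ (Lemma B.3).
3. List $\Omega$ (Lemma B.4).
4. Construct $U_1$ and $U_2$ (Theorem B.5).
5. Let $\Delta$ equal $F-U_1U_2^\top$ on $\Omega$ and zero elsewhere.
6. Return $U_1(U_2^\top v)+\Delta v$.

### 3.3 Higher Dimensions and Exponential Sums

Any $d$ phases can be stored approximately as consecutive blocks of digits of one real number. The rounding errors are small, so they contribute only a low-rank factor. This reduces every dimension to dimension one, and it also gives the lower bound.

For Kloosterman sums, write $z=g^{in}g^j$ with $g$ a primitive root and $n\approx\sqrt p$. Then
$$bz+cz^{-1}=\big\langle(bg^{in},cg^{-in}),(g^j,g^{-j})\big\rangle .$$
The terms of the sum are thus the entries of an $n\times n$ Fourier matrix of bandwidth $p^2\approx n^4$.

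# Appendix

**Roadmap.** Appendix A collects the tools. Appendix B constructs the decomposition in one dimension. Appendix C proves Theorems 1.3 and 1.4, and Appendix D treats exponential sums. We count arithmetic operations and evaluations of $\mathbf e$, $\cos$, and $\sin$ until Theorem C.3, whose proof accounts for bit complexity.

## A Preliminaries

### A.1 Low-Rank Approximation Outside a Sparse Set

**Definition A.1.** Let $A\in\mathbb C^{n\times n}$ and $\Omega\subseteq[n]^2$. An *$(\epsilon,r)$-approximation of $A$ outside $\Omega$* is a pair $U_1,U_2$ of matrices with $n$ rows and at most $r$ columns such that:

- $|A_{i,j}-(U_1U_2^\top)_{i,j}|\le\epsilon$ for all $(i,j)\notin\Omega$, and
- any single entry of $U_1U_2^\top$, inside $\Omega$ or not, can be computed in $\widetilde O(1)$ time.

The second condition lets us correct the entries in $\Omega$ without paying $r$ for each.

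### A.2 Background: The Polynomial Method for Small Entries

**Definition A.2** (Parameters). For $C,a\ge1$ and $\gamma\in(0,1/10]$, let
$$\theta:=\frac{\gamma}{2\log(8C/\gamma)},\qquad m:=\lceil4a/\theta\rceil .$$
Note that $\theta\le1/120$ and $m\le5a/\theta$.

**Fact A.3.** We have $3C/\theta\le2^{\gamma/\theta}$. If $d\le C\log n$, there are at most $n^\gamma$ multilinear monomials in $d$ variables of degree at most $\theta\log n$.

*Proof.* With $u:=\log(8C/\gamma)$, we have $3C/\theta=2^u\cdot3u/4\le2^{2u}=2^{\gamma/\theta}$. With $D:=\theta\log n$ and $\zeta:=\theta/C$, we have
$$\sum_{l\le D}\binom dl\le\zeta^{-D}(1+\zeta)^d\le(3/\zeta)^D\le n^\gamma,$$
where the first step uses $\zeta\le1$, the second step uses $\zeta d\le D$, and the last step uses the first claim. ∎

**Lemma A.4** (Small entries). Let $d\le C\log n$, let $q\in\mathbb R^d$ satisfy $\|q\|_\infty\le2^{-m}$, and let $\Sigma$ be $\{0,1\}$ or $\{-1,1\}$. There is a multilinear polynomial $h$ of degree at most $\frac\theta2\log n$, with coefficients of modulus at most 1, such that
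$$|h(z)-\mathbf e(\langle q,z\rangle)|\le n^{-a}\quad\text{for all }z\in\Sigma^d.$$
Each coefficient of $h$, and each value $h(z)$, can be computed in $O(d^2)$ operations.

*Proof.* For $z_t\in\Sigma$, we can write $\mathbf e(q_tz_t)=\alpha_t+\beta_tz_t$. If $\Sigma=\{0,1\}$, take $\alpha_t=1$ and $\beta_t=\mathbf e(q_t)-1$. Otherwise, take $\alpha_t=\cos(2\pi q_t)$ and $\beta_t=\mathrm i\sin(2\pi q_t)$. In both cases, $|\alpha_t|\le1$ and $|\beta_t|\le\eta:=2\pi2^{-m}\le1$.

Let $h$ consist of the terms of $\prod_t(\alpha_t+\beta_tz_t)$ of degree at most $g:=\frac\theta2\log n$. Put $\zeta:=\theta/(2C)$. We have
$$\frac{3\eta}{\zeta}=4\pi\cdot\frac{3C}{\theta}\cdot2^{-m}\le2^{2/\theta-m}\le2^{-2a/\theta},\tag{1}$$
where the second step uses Fact A.3 and $4\pi\le2^{1/\theta}$, and the last step uses $m\ge4a/\theta$. The omitted terms have total modulus at most
$$\sum_{l>g}\binom dl\eta^l\le(\eta/\zeta)^g(1+\zeta)^d\le(3\eta/\zeta)^g\le n^{-a},$$
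where the first step uses $\eta\le\zeta$, the second step uses $\zeta d\le g$, and the last step uses Eq. (1).

Each coefficient is a product of $d$ numbers. To evaluate $h(z)$, expand the univariate polynomial $\prod_t(\alpha_t+\beta_tz_tX)$ and add its coefficients up to degree $g$. ∎

### A.3 Background: Matrix Multiplication and Orthogonal Vectors

**Theorem A.5** ([Cop82]). If $r\le n^{0.17}$, an $n\times r$ integer matrix and an $r\times n$ integer matrix with $\operatorname{polylog}n$-bit entries can be multiplied deterministically in $n^{2+o(1)}$ time.

**Definition A.6** (OVH). For every $\delta>0$, there is $c\ge1$ such that no $O(n^{2-\delta})$-time algorithm decides, given $A,B\in\{0,1\}^{n\times d}$ with $d\le c\log n$, whether $AB^\top$ has a zero entry.

## B One-Dimensional Fourier Matrices via Digit Support Basis

In this appendix, $k=1$ and $\gamma=1/10$, and $\theta,m$ are as in Definition A.2. We set
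$$d:=\lfloor C\log n\rfloor,\qquad T:=\Big\lfloor\frac{\theta\log n}{4m}\Big\rfloor,\qquad\mu:=\Big\lfloor\frac{T^2}{2d}\Big\rfloor,$$
and assume that all frequencies are below $2^d$. Since $T\le d$, we have $2\mu\le T\le\theta\log n$. Since $\mu\ge\theta^2\log n/(32m^2C)-O(1)$ and $m\le5a/\theta$, we also have
$$2^{-\mu/2}=O\big(n^{-\theta^4/(1600a^2C)}\big).\tag{2}$$
Columns of $n\times d$ matrices are indexed by $t=0,\dots,d-1$. Polynomials on $\{-1,1\}^d$ are kept multilinear by the rule $z_t^2=1$.

### B.1 The Digit Decomposition

**Definition B.1** (Queries, digits, and keys). Let $Q_{i,t}\in[-1/2,1/2)$ be congruent to $2^{t-1}x_i$ modulo 1. Starting from $R^{(0)}:=Q$, define for $\ell\in[m]$
$$Q^{(\ell)}:=\operatorname{sign}(R^{(\ell-1)}),\qquad R^{(\ell)}:=R^{(\ell-1)}-2^{-\ell-1}Q^{(\ell)},$$
where $\operatorname{sign}(0):=1$. Let $Q^{(s)}:=R^{(m)}$.

For a *shift* $\sigma\in\{0,\dots,2^d-1\}$, write $y_j+\sigma=y_j'+2^d\kappa_j$ with $0\le y_j'<2^d$ and $\kappa_j\in\{0,1\}$. Let $K_{j,t}$ be $1$ if bit $t$ of $y_j'$ is one, and $-1$ otherwise. The digit score matrices are $S^{(\ell)}:=Q^{(\ell)}K^\top$.

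The matrices $Q^{(\ell)}$ and $Q^{(s)}$ do not depend on $\sigma$.

**Lemma B.2.** For $\kappa\in\{0,1\}$, let $c_\kappa:=(2^d-1)/2-\sigma+2^d\kappa$. Then $\|Q^{(s)}\|_\infty\le2^{-m-1}$, and
$$F_{i,j}=\mathbf e(x_ic_{\kappa_j})\cdot\prod_{\ell=1}^m\mathbf e\big(2^{-\ell-1}S^{(\ell)}_{i,j}\big)\cdot\mathbf e\big(\langle Q^{(s)}_i,K_j\rangle\big).$$

*Proof.* By induction, $\|R^{(\ell)}\|_\infty\le2^{-\ell-1}$. Bit $t$ of $y_j'$ equals $(K_{j,t}+1)/2$, so $y_j=c_{\kappa_j}+\sum_t2^{t-1}K_{j,t}$. The entries of $K$ are integers, so $x_iy_j\equiv x_ic_{\kappa_j}+\langle Q_i,K_j\rangle$ modulo 1. It remains to substitute $Q=\sum_\ell2^{-\ell-1}Q^{(\ell)}+Q^{(s)}$. ∎

### B.2 Enforcing Sub-Gaussianity

We measure the digit scores by the non-negative integer matrix
$$W:=\sum_{\ell=1}^m\big(S^{(\ell)}\big)^{\circ2\mu}.$$

**Lemma B.3.** In $\widetilde O(n^{1.1})$ time, we can deterministically find a shift $\sigma$ and integer matrices $W_1,W_2$ such that:

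- **Part 1.** $W=W_1W_2^\top$, where $W_1,W_2$ have at most $n^{0.1}$ columns and $\operatorname{polylog}n$-bit entries.
- **Part 2.** $\sum_{i,j}W_{i,j}\le mn^2T^{2\mu}2^{-\mu}$.

*Proof.* **Proof of Part 1.** Let $f_i(z):=\sum_\ell\langle Q^{(\ell)}_i,z\rangle^{2\mu}$, so that $W_{i,j}=f_i(K_j)$ for every shift. The degree of $f_i$ is at most $\theta\log n$, and its coefficients are integers of modulus at most $md^{2\mu}$. By Fact A.3, repeated multiplication by linear forms computes $f_i$ in $\widetilde O(n^{0.1})$ time. Row $i$ of $W_1$ lists its coefficients. Row $j$ of $W_2$ lists the values of the corresponding monomials at $K_j$.

**Proof of Part 2.** If $\sigma$ is uniform, each $K_j$ is uniform in $\{-1,1\}^d$. Each digit score is then a sum of $d$ independent uniform signs, and
$$\mathbb E\big[(S^{(\ell)}_{i,j})^{2\mu}\big]\le(2\mu-1)!!\,d^\mu\le(\mu d)^\mu\le T^{2\mu}2^{-\mu},$$
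where the first step counts the pairings of the $2\mu$ factors, the second step is the AM–GM inequality, and the last step uses $\mu d\le T^2/2$. So the claimed bound holds in expectation.

We now fix the bits of $\sigma$ from the lowest to the highest, never increasing the conditional expectation. With $f:=\sum_if_i$, we have $\sum_{i,j}W_{i,j}=\sum_jf(K_j)$.

Suppose the lowest $t$ bits of $\sigma$ are fixed. They determine the lowest $t$ bits of $y_j'$ and the carry into position $t$. The other $d-t$ bits of $y_j'$ are uniform, because they represent a constant plus a uniform residue modulo $2^{d-t}$. Since $f$ is multilinear, the conditional expectation of $f(K_j)$ is the value of $f$ with the known signs in the first $t$ positions and zeros elsewhere. Each bit of $\sigma$ therefore costs $2n$ evaluations of $f$, which take $\widetilde O(n^{1.1})$ time. ∎

### B.3 Sparsity and Running Time Analysis

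**Lemma B.4.** For the shift of Lemma B.3, we can list a set $\Omega\subseteq[n]^2$ in $n^{2+o(1)}2^{-\mu/2}$ time such that $|\Omega|\le2mn^22^{-\mu/2}$ and
$$|S^{(\ell)}_{i,j}|\le T\quad\text{for all }(i,j)\notin\Omega\text{ and }\ell\in[m].$$

*Proof.* Let $b:=\lceil2^{\mu/2}\rceil$, and partition $[n]$ into $n':=\lceil n/b\rceil$ groups of size at most $b$. For a row $i$ and a group $J$, mark $(i,J)$ if $\sum_{j\in J}W_{i,j}\ge T^{2\mu}$. Let $\Omega$ be the union of the sets $\{i\}\times J$ over all marked pairs.

**Proof of correctness.** By Part 2 of Lemma B.3, at most $mn^22^{-\mu}$ pairs are marked. Multiplying by $b\le2\cdot2^{\mu/2}$ bounds $|\Omega|$. If $(i,j)\notin\Omega$, non-negativity gives $(S^{(\ell)}_{i,j})^{2\mu}\le W_{i,j}<T^{2\mu}$.

**Proof of the running time.** Add the rows of $W_2$ within each group, obtaining a matrix $\overline W_2$ with $n'$ rows. The group sums are the entries of $W_1\overline W_2^\top$. This product consists of at most $b$ products of shape at most $n'\times n^{0.1}\times n'$. Since $b\le n^{0.01}$, we have $n^{0.1}\le(n')^{0.17}$. By Theorem A.5, the total time is $b(n')^{2+o(1)}=n^{2+o(1)}2^{-\mu/2}$. ∎

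### B.4 Main Result

**Theorem B.5.** Let $k=1$, let all frequencies be below $2^{\lfloor C\log n\rfloor}$, and let $\delta:=\theta^4/(2000a^2C)$. In $O(n^{2-\delta})$ time, we can deterministically compute a set $\Omega$ of size $O(n^{2-\delta})$ and an $(n^{-a},2n^{0.1})$-approximation of $F$ outside $\Omega$.

*Proof.* Take $\sigma$ and $\Omega$ from Lemmas B.3 and B.4. For $\ell\in[m]$, let $p_\ell$ be the polynomial of degree at most $2T$ with
$$p_\ell(u)=\mathbf e(2^{-\ell-1}u)\quad\text{for all integers }|u|\le T.$$
Let $h_i$ be given by Lemma A.4 for $q=Q^{(s)}_i$ and $\Sigma=\{-1,1\}$. Define
$$P_i(z):=h_i(z)\prod_{\ell=1}^mp_\ell\big(\langle Q^{(\ell)}_i,z\rangle\big).$$
Its degree is at most $\frac\theta2\log n+2mT\le\theta\log n$. Write $P_i(z)=\sum_IP_{i,I}\prod_{t\in I}z_t$, where $I$ ranges over the sets of at most $\theta\log n$ indices. For $\kappa\in\{0,1\}$, let
$$(U_1)_{i,(\kappa,I)}:=\mathbf e(x_ic_\kappa)P_{i,I},\qquad(U_2)_{j,(\kappa,I)}:=\mathbb I[\kappa_j=\kappa]\prod_{t\in I}K_{j,t}.$$

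**Proof of correctness.** By Fact A.3, there are at most $2n^{0.1}$ columns. For all $i,j$, we have
$$(U_1U_2^\top)_{i,j}=\mathbf e(x_ic_{\kappa_j})\cdot\prod_{\ell=1}^mp_\ell\big(S^{(\ell)}_{i,j}\big)\cdot h_i(K_j).\tag{3}$$
The right side can be evaluated in $\widetilde O(1)$ time, using Lemma A.4 for the last factor.

Let $(i,j)\notin\Omega$. By Lemma B.4, each $p_\ell(S^{(\ell)}_{i,j})$ equals $\mathbf e(2^{-\ell-1}S^{(\ell)}_{i,j})$, which has modulus one. Hence
$$\big|F_{i,j}-(U_1U_2^\top)_{i,j}\big|=\big|\mathbf e(\langle Q^{(s)}_i,K_j\rangle)-h_i(K_j)\big|\le n^{-a},$$
where the first step compares Lemma B.2 with Eq. (3), and the second step is Lemma A.4.

**Proof of the running time.** By Horner's rule, $P_i$ is obtained from $h_i$ by $O(mT)$ additions, scalings, and multiplications by linear forms. No intermediate degree exceeds $\theta\log n$. So $U_1$ and $U_2$ take $\widetilde O(n^{1.1})$ time in total. By Eq. (2), both the time and the size bound of Lemma B.4 are $O(n^{2-\delta})$. ∎

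## C Generalization to Arbitrary Dimension

Appendix C.1 embeds arbitrary phases into one dimension. Appendix C.2 uses this for the algorithm, and Appendix C.3 uses it for the lower bound.

### C.1 Packing Many Phases into One Node

**Lemma C.1.** Let $C,a,\gamma,m$ be as in Definition A.2. Let $d\le C\log n$, $Q\in\mathbb R^{n\times d}$, and $K\in\{0,1\}^{n\times d}$. In $\widetilde O(n^{1+\gamma})$ time, we can compute

- nodes in $2^{-md}\mathbb Z$ and frequencies below $2^{md}$, defining a one-dimensional Fourier matrix $F'$, and
- matrices $H_1,H_2$ with at most $n^\gamma$ columns and entries of modulus at most 1,

such that
$$\big\|\mathbf e(QK^\top)-F'\circ(H_1H_2^\top)\big\|_\infty\le n^{-a}.$$
Any single entry of $H_1H_2^\top$ can be computed in $\widetilde O(1)$ time.

*Proof.* Let $M:=2^m$ and $u_{i,t}:=\lfloor M\{Q_{i,t}\}\rfloor$. Define the nodes and frequencies by
$$x_i:=\sum_{t=0}^{d-1}u_{i,t}M^{-t-1},\qquad y_j:=\sum_{t=0}^{d-1}K_{j,t}M^t.$$
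Both $\{Q_{i,t}\}$ and $\{M^tx_i\}$ lie in $[u_{i,t}/M,(u_{i,t}+1)/M)$. Thus $R_{i,t}:=\{Q_{i,t}\}-\{M^tx_i\}$ satisfies $|R_{i,t}|\le2^{-m}$. The entries of $K$ are integers, so
$$\langle Q_i,K_j\rangle\equiv x_iy_j+\langle R_i,K_j\rangle\pmod1.$$
Apply Lemma A.4 to each $R_i$ with $\Sigma=\{0,1\}$. Row $i$ of $H_1$ lists the coefficients of the resulting polynomial, and row $j$ of $H_2$ lists the values of the monomials at $K_j$. The claims follow from Lemma A.4, Fact A.3, and $|F'_{i,j}|=1$. ∎

### C.2 Main Result

**Theorem C.2** (Decomposition). For all $C,a\ge1$, there is
$$\delta=\Omega\Big(\frac1{a^3C\log^5(2aC)}\Big)\tag{4}$$
with the following property. Given the nodes and frequencies of a Fourier matrix $F$ of bandwidth $N\le n^C$, in any dimension, we can deterministically compute in $O(n^{2-\delta})$ time a set $\Omega$ of size $O(n^{2-\delta})$ and an $(n^{-a},2n^{0.2})$-approximation of $F$ outside $\Omega$.

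*Proof.* Let $K_j$ list the binary digits of all coordinates of $y_j$. There are $d=\sum_l\lceil\log N_l\rceil\le2C\log n$ of them. In the column for digit $t$ of coordinate $l$, let $Q_i$ have the entry $2^tx_{i,l}$. Then $F=\mathbf e(QK^\top)$.

Apply Lemma C.1 with parameters $(2C,a+1,1/10)$, for which $m=O(a\log(2C))$. Then apply Theorem B.5 to $F'$ with parameters $(2mC,a+1)$, obtaining $\Omega$ and $U_1',U_2'$. Substituting these parameters into the exponent of Theorem B.5 gives Eq. (4).

For $l\in\{1,2\}$, let each row of $U_l$ be the Kronecker product of the corresponding rows of $U_l'$ and $H_l$. This takes $\widetilde O(n^{1.2})$ time, gives at most $2n^{0.2}$ columns, and ensures
$$U_1U_2^\top=(U_1'U_2'^\top)\circ(H_1H_2^\top).$$
In particular, single entries take $\widetilde O(1)$ time. For $(i,j)\notin\Omega$, we have
$$|F_{i,j}-(U_1U_2^\top)_{i,j}|\le n^{-a-1}+n^{-a-1}|(H_1H_2^\top)_{i,j}|\le3n^{-a-1}\le n^{-a},$$
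where the first step combines Lemma C.1 and Theorem B.5, and the second step uses $|(H_1H_2^\top)_{i,j}|\le1+n^{-a-1}$, which also follows from Lemma C.1. ∎

**Theorem C.3** (The transform). For all $C,a\ge1$, there is $\delta$ satisfying Eq. (4) such that the non-equispaced Fourier transform with $N\le n^C$ and $\epsilon=n^{-a}$ can be computed deterministically in $O(n^{2-\delta})$ bit operations.

*Proof.* By scaling, assume $1/2\le\|v\|_\infty\le1$. Apply Theorem C.2 with $a+2$ in place of $a$, and call its exponent $\delta'$. Let $\Delta$ equal $F-U_1U_2^\top$ on $\Omega$ and zero elsewhere. We output $w:=U_1(U_2^\top v)+\Delta v$.

**Proof of correctness.** The matrix $F-U_1U_2^\top-\Delta$ vanishes on $\Omega$, and its other entries have modulus at most $n^{-a-2}$. Hence $\|w-Fv\|_\infty\le n^{-a-1}$.

**Proof of the running time.** The low-rank term takes $\widetilde O(n^{1.2})$ operations. By Definition A.1, forming and applying $\Delta$ takes $\widetilde O(n^{2-\delta'})$ operations.

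**Proof of the bit complexity.** The digits, the shift, and $\Omega$ are computed exactly, with numbers of $\operatorname{polylog}n$ bits. Every other value is obtained by ring operations from the following *basic* numbers:

- the entries of $v$, values of $\mathbf e$, and the numbers $\alpha_t,\beta_t$ of Lemma A.4, all of modulus at most 1;
- the coefficients of the $p_\ell$, of modulus at most $(2T+1)(T+1)^{2T}$ by Lagrange's formula.

Expanded without cancellation, each intermediate value is a sum of $2^{O(\log n\log\log n)}$ signed products. Each product has $O(\log n)$ basic factors, of which $O(1)$ are of the second kind.

We round the basic numbers to $\lceil\log^2n\rceil$ fractional bits and then compute exactly. All numbers have $O(\log^3n)$ bits. The output changes by at most $2^{-\log^2n+O(\log n\log\log n)}$, so the total error is below $n^{-a}/2$. We take $\delta:=\delta'/2$ to absorb the logarithmic factors. ∎

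### C.3 The Lower Bound

**Theorem C.4.** Let $\delta\in(0,1/5]$. Suppose that, for every $C$, the transform can be computed in $O(n^{2-\delta})$ time when $k=1$, $N\le n^C$ is a power of two, the nodes lie in $\frac1N\mathbb Z$, and $\epsilon=n^{-3}$. Then, for every $c\ge1$, the zero entries of $AB^\top$ for $A,B\in\{0,1\}^{n\times d}$ with $d\le c\log n$ can be counted in $\widetilde O(n^{2-\delta/2})$ time. In particular, OVH fails.

*Proof.* The entries of $AB^\top$ lie in $\{0,\dots,d\}$. By orthogonality of characters, the number of zero entries is the average over $l\in\{0,\dots,d\}$ of
$$Z_l:=\sum_{i,j}\mathbf e\Big(\frac{l\langle A_i,B_j\rangle}{d+1}\Big).$$
Apply Lemma C.1 to $Q=lA/(d+1)$ and $K=B$ with parameters $(c,3,\delta/2)$. Up to an error of $1/n$, the number $Z_l$ equals
$$\sum_{i,j}F'_{i,j}(H_1H_2^\top)_{i,j}=\sum_I(H_1)_{*,I}^\top\,F'\,(H_2)_{*,I},$$
where $I$ ranges over at most $n^{\delta/2}$ columns.

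Each term needs one transform of bandwidth at most $n^{mc}$, and $mc$ is a constant. The entries of $H_1$ and $H_2$ have modulus at most 1, so $O(\log n)$ bits of each suffice, and each term has error $O(n^{-2})$. The total error is $o(1)$, and rounding recovers the count. We use at most $(d+1)n^{\delta/2}$ transforms. ∎

## D Exponential Sums in Sub-Linear Time

### D.1 Sums Along Linear Recurrences

**Theorem D.1.** For all $C,a\ge1$, there is $\delta$ satisfying Eq. (4) with the following property. Let $M\ge2$, $k$, and $H$ be positive integers with $M^k\le H^C$. Let $R\in\mathbb Z_M^{k\times k}$, $u,w\in\mathbb Z_M^k$, and $\alpha\in\mathbb R$. Then
$$\sum_{t=0}^{H-1}\mathbf e\Big(\alpha t+\frac{u^\top R^tw}{M}\Big)$$
can be computed deterministically to within $H^{-a}$ in $O(H^{1-\delta})$ time.

*Proof.* Let $n:=\lfloor\sqrt H\rfloor$, so that $H\le n^3$ for large $H$. We add the at most $2n$ terms with $t\ge n^2$ directly. For $0\le i,j<n$, define
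$$x_i:=\frac{(R^{in})^\top u\bmod M}{M},\qquad y_j:=R^jw\bmod M,\qquad v_j:=\mathbf e(\alpha j).$$
Since $k\log M=O(\log n)$, these take $\widetilde O(n)$ time. Writing $t=in+j$, the remaining terms add up to $\sum_i\mathbf e(\alpha in)(Fv)_i$. The bandwidth is $M^k\le n^{3C}$.

Apply Theorem C.3 with parameters $(3C,3a+2)$, and call its exponent $\delta'$. The total error is $O(n^{-3a-1})$, which is below $H^{-a}$. The time is $O(n^{2-\delta'})=O(H^{1-\delta'/2})$. ∎

### D.2 Kloosterman Sums and Sparse Polynomials

We represent $\mathbb F_q$, where $q=p^e$, by an irreducible polynomial over $\mathbb F_p$. A multiplicative character $\chi$ is specified by a generator $g$ of $\mathbb F_q^\times$ and a rational $\alpha$ with $\chi(g)=\mathbf e(\alpha)$. For trivial $\chi$, the generator need not be supplied, since one can be found deterministically in $q^{1/4+o(1)}$ time [Shp96].

**Corollary D.2.** For all constants $r,a\ge1$, there is $\delta>0$ such that, for every $f(z)=\sum_{l=1}^rc_lz^{d_l}$ with $c_l\in\mathbb F_q$ and integer exponents given modulo $q-1$, the sum
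$$\sum_{z\in\mathbb F_q^\times}\chi(z)\,\mathbf e\big(\operatorname{Tr}_{\mathbb F_q/\mathbb F_p}(f(z))/p\big)$$
can be computed deterministically to within $q^{-a}$ in $O(q^{1-\delta})$ time.

*Proof.* Identify $\mathbb F_q^r$ with $\mathbb F_p^{er}$, and let $w:=(c_1,\dots,c_r)$. Let $R$ be the $\mathbb F_p$-linear map that multiplies component $l$ by $g^{d_l}$. Let $u$ represent the functional $(z_1,\dots,z_r)\mapsto\operatorname{Tr}(z_1+\dots+z_r)$. Then $u^\top R^tw=\operatorname{Tr}(f(g^t))$ and $\chi(g^t)=\mathbf e(\alpha t)$. Theorem D.1 applies with $M=p$, $H=q-1$, and $C=2r$. ∎

The case $q=p$, $\chi=1$, and $f(z)=bz+cz^{-1}$ is Theorem 1.5.

### D.3 Exact Counting on Modular Hyperbolas

**Corollary D.3.** There is an absolute constant $\delta>0$ such that, given a prime $p$, $c\in\mathbb F_p^\times$, and intervals $I,J\subseteq\{0,\dots,p-1\}$, the number of $(z,z')\in I\times J$ with $zz'\equiv c\pmod p$ can be computed exactly and deterministically in $O(p^{1-\delta})$ time.

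*Proof.* Let $\delta'<1$ be the exponent of Corollary D.2 for $r=2$ and $a=1$. Put $B:=p^{\delta'/3}$, $\rho:=\lceil p/B\rceil$, and $l:=\lceil4\log p\rceil$. Let $\phi_I$ be the indicator of $I$, convolved $l$ times on $\mathbb Z_p$ with the uniform distribution on $\{-\rho,\dots,\rho\}$. Define $\phi_J$ in the same way, and let
$$Z:=\sum_{z\ne0}\phi_I(z)\phi_J(cz^{-1}).$$

**The boundary terms.** Each $\phi$ equals its indicator except within cyclic distance $l\rho+1$ of an endpoint. We tabulate these values exactly by $l$ rounds of prefix sums. The count differs from $Z$ only in terms where $z$ or $cz^{-1}$ is such a point. We list those terms and compute the difference in $\widetilde O(p/B)$ time.

**The smooth sum.** Write $\phi_I(z)=\sum_{|h|<p/2}\widehat\phi_I(h)\mathbf e(hz/p)$, and similarly for $\phi_J$. All coefficients have modulus at most 1. For $|h|>B$, summing a geometric series gives
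$$|\widehat\phi_I(h)|,\ |\widehat\phi_J(h)|\le\Big(\frac{p}{2|h|(2\rho+1)}\Big)^l\le p^{-4}.$$
Expanding both functions, we get
$$Z=\sum_{h,h'}\widehat\phi_I(h)\widehat\phi_J(h')\,\mathrm{Kl}(h,ch';p).$$
The terms with $\max(|h|,|h'|)>B$ contribute at most $p^2\cdot p^{-4}\cdot p=1/p$. For the other $O(B^2)$ terms, the coefficients are products of geometric sums, and Corollary D.2 gives each Kloosterman sum to within $1/p$. The total error is $O(B^2/p)=o(1)$, so rounding gives the exact count. The time is $\widetilde O(p/B+B^2p^{1-\delta'})=\widetilde O(p^{1-\delta'/3})$. ∎
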